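# On the Choice of a Similarity Measure When Only One Moment of the Feature Noise Is Known

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the image retrieval model of Tarel and Boughorbel, the best similarity measure is computed from the pdf of the feature noise, which is seldom known. We ask which measure offers the best guarantee when only one moment is known. We answer within their model: the noise is iid, the classes are close, and a measure is a sum of an even function of the component differences. Given a bound on the $p$-th absolute moment of a difference, $0<p\le 2$, there is a minimax measure, unique up to an increasing affine map. It solves $2u''=u^2-|x|^p+\mu$ at a critical value of $\mu$. It is quadratic near zero, grows like $|x|^{p/2}$, and is not convex. When the variance is known, the best guaranteed speed of the precision lies between $0.446$ and $0.468$, and a closed-form measure reaches 95% of it. The guarantee is $\pi^4/256\approx0.38$ for $L_1$ and zero for every $L_\beta$ with $1<\beta<\infty$. The hardest noise is not Gaussian. The proof also gives the sharp Cramér–Rao inequality for the Fisher information of order two, under an absolute moment of any order $p>0$.

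## 1. INTRODUCTION

A retrieval system ranks images by a similarity measure between feature vectors, and the right measure depends on how the features vary within a class. Likelihood arguments select a measure once this variability has been fitted [1, 14]. Tarel and Boughorbel [15] reduce the choice to maximizing one number, the *speed* of the precision, and they do so for several parametric pdfs. Their fits on color histograms, however, do not single out one pdf. This suggests a question: which measure should be used if we trust an estimate of the spread of the noise, and nothing else?

For a location parameter, the analogous question has a classical answer. The Gaussian minimizes the Fisher information at fixed variance, so least squares is minimax. Retrieval is different because the signs of the class differences are unknown. The relevant score is then $f''/f$, as in the detection of weak random signals [10], and the relevant information is

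$$I_2(f)=\int \frac{f''^2}{f}.$$

This functional was introduced in the study of the central limit theorem by Lions and Toscani [9]. The closest work that we know is by Bobkov [3]. He shows that the Gaussian minimizes $I_2$ under a constraint on a Hermite polynomial, and that $I_2\ge I^2/3$, where $I$ is the usual Fisher information. The latter gives $I_2\cdot\mathrm{Var}^2\ge1/3$. We characterize the best constant, which lies between $1.78$ and $1.872$, and all the extremal pdfs. The Gaussian gives $2$.

Our saddle point formulation follows Huber [7], and worst-case comparisons of efficiency go back to Hodges and Lehmann [5]. Robust detection is surveyed in [8]. For $p=2$, equations of the type that we obtain occur in combustion [6] and in resonant water waves [2], and we do not claim the existence of solutions in that case as new. We have not found the minimax measure, or the sharp inequality, in the literature.

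Section 2 recalls the model, and Section 3 computes the guarantees of the $L_\beta$ distances. In Section 4, we derive and solve the differential equation, and deduce the sharp inequality. Section 5 shows that the extremal pdf can occur in the retrieval model. The minimax theorem follows in Section 6. Section 7 treats the variance and the mean absolute difference.

## 2. STATISTICAL MODEL

There are two classes and $N_f$ components. Each component is a class mean plus an independent noise with pdf $e$. Let $V=X-X'$, where $X$ and $X'$ are independent with pdf $e$. A component difference $q_i-s_i$ has the law of $V$ within a class, and that of $V+m_i$ between classes.

A *measure* is an even continuous function $\delta$, bounded below, used through $d(q,s)=\sum_i\delta(q_i-s_i)$. We set

$$A(\delta,e)=\liminf_{m\to0}\frac{2}{m^2}\,\mathbb E[\delta(V+m)-\delta(V)],\qquad R(\delta,e)=\frac{A(\delta,e)}{\sqrt{\mathrm{Var}\,\delta(V)}},$$

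with $R=0$ if the variance is zero or infinite. The ratio $R$ is unchanged by increasing affine maps of $\delta$. If $\delta''$ is bounded and continuous, then $A=\mathbb E\,\delta''(V)$, by symmetry of $V$ and dominated convergence. The definition above also covers $L_1$.

With $G$ the standard Gaussian cdf, the average precision obtained in [15] is

$$\overline P\simeq G\Big(\frac{R}{4\sqrt{N_f}}\sum_i m_i^2\Big).\tag{1}$$

If $\sigma^2=\mathbb EV^2$ is finite, the speed is $\tau=\sigma^4\max(R,0)^2/4$. For a fixed mean square of the $m_i$, the number of components needed to reach a given precision in (1) is proportional to $1/\tau$.

The measures that we construct have bounded continuous first and second derivatives, and for them (1) is a true limit. Indeed, fix $e$ with $0<\mathrm{Var}\,\delta(V)<\infty$, and let $\max|m_i|\to0$ and $N_f^{-1/2}\sum m_i^2\to c$. The sum $\sum[\delta(V_i+m_i)-\delta(V_i)]$ has mean $(A/2+o(1))\sum m_i^2$ and variance $O(\sqrt{N_f})$. After the same standardization, the intra- and inter-distances thus tend to unit Gaussians with means $0$ and $cR/2$. The precision tends to $G(cR/4)$.

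Our problem is to maximize over $\delta$ the infimum of $R(\delta,e)$ on

$$\mathcal E_p(M)=\{e:\ \mathbb E|V|^p\le M\}.$$

## 3. GUARANTEES OF THE $L_\beta$ DISTANCES

We first examine the measures $\delta(v)=|v|^\beta$ considered in [15].

**Proposition 1.** *Over all pdfs $e$ with finite variance, the infimum of the speed is $0$ for $1<\beta<\infty$, and $\pi^4/256$ for $\beta=1$.*

*Proof.* Let $\beta>1$. Take a standard Gaussian noise and shift it by $L$ with probability $L^{-2}$. Then $\sigma^2\le4$, while

$$A=\beta(\beta-1)\mathbb E|V|^{\beta-2}=O(1+L^{\beta-4}),\qquad \mathrm{Var}|V|^\beta\ge cL^{2\beta-2}.$$

Hence $\tau\to0$ as $L\to\infty$.

Let $\beta=1$. For $m>0$, symmetry gives

$$\mathbb E(|V+m|-|V|)=\mathbb E(m-|V|)_+=\int\Big(\int_x^{x+m}e\Big)^2dx,$$

so $A=2\int e^2$, which may be infinite. Let $F$ be the cdf of $e$, and put $\gamma=\mathbb E|V|=2\int F(1-F)$. The Cauchy–Schwarz inequality gives

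$$\gamma\int e^2\ge2\Big(\int e\sqrt{F(1-F)}\Big)^2=\frac{\pi^2}{32}.$$

Therefore

$$\tau=\frac{\sigma^4}{\sigma^2-\gamma^2}\Big(\int e^2\Big)^2\ge4\gamma^2\Big(\int e^2\Big)^2\ge\frac{\pi^4}{256}.$$

The first inequality is an equality when $\sigma^2=2\gamma^2$. The second is an equality for $e=\frac12\cos$ on $[-\pi/2,\pi/2]$, where $\sigma^2=\pi^2/2-4<\pi^2/8=2\gamma^2$. Shift this noise by $L$ with probability $a/L^2$. As $L\to\infty$, this adds $2a$ to $\sigma^2$ and leaves $\gamma$ and $\int e^2$ unchanged in the limit. A suitable $a$ gives equality in both places. ∎

## 4. OPTIMIZATION CRITERION

In this section $p>0$ is arbitrary. Define

$$\mathcal N[w]=2w''-w^2+|x|^p.$$

Let $w$ be a $C^2$ measure with $w''$ bounded and $\mathcal N[w]\ge\mu$ everywhere. Suppose that $e\in\mathcal E_p(M)$, $M<\mu$ and $0<\mathrm{Var}\,w(V)<\infty$. Then

$$2\,\mathbb Ew''(V)\ge\mu-M+\mathbb Ew(V)^2\ge2\sqrt{(\mu-M)\,\mathrm{Var}\,w(V)},\tag{2}$$

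so $R(w,e)\ge\sqrt{\mu-M}$. We therefore want $\mu$ as large as possible.

Let $\mathcal C$ be the set of even $C^2$ functions $w$ that tend to $+\infty$ at infinity and for which $w-|x|^{p/2}$ is bounded above. Put

$$\mu_p=\sup_{w\in\mathcal C}\ \inf_x\mathcal N[w](x).$$

### 4.1 A maximum principle

For $u\in\mathcal C$, we use standard facts on $-d^2/dx^2+u$ [11]. This operator has a lowest eigenvalue $\lambda(u)$, with a positive even eigenfunction $\phi$. Both $\phi$ and $\phi'$ decay faster than every exponential. Moreover, $\lambda(u)\ge0$ if and only if $\int(\varphi'^2+u\varphi^2)\ge0$ for all test functions $\varphi$. This holds whenever some $z>0$ satisfies $z''\le uz$, since the integral is then at least $\int z^2((\varphi/z)')^2$.

Write $\Delta_kz=z''+2kz'/x$.

**Lemma 2.** *Let $u\in\mathcal C$ with $\lambda(u)\ge0$. Let $z\in C^2(0,\infty)$ satisfy $\Delta_kz<uz$, with $z$ and $z'$ of at most polynomial growth at infinity. Assume one of the following:*

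1. *$k=0$, $z\in C^1[0,\infty)$ and $z(0)=0$;*
2. *$k\ge1$, $u$ is nondecreasing on $[0,\infty)$, and $x^{2k}(|z|+|z'|)\to0$ as $x\to0$.*

*Then $z>0$ on $(0,\infty)$.*

*Proof.* In case 2, $\phi''=(u-\lambda)\phi$ changes sign once, from negative to positive, and $\phi'$ vanishes at $0$ and at infinity. So $\phi'\le0$.

Suppose that $(x_0,x_1)$ is a component of $\{z<0\}$, and put $W=x^{2k}(z'\phi-z\phi')$. On this interval,

$$W'=x^{2k}(\phi\Delta_kz-z\Delta_k\phi)<x^{2k}z\,(\lambda\phi-2k\phi'/x)\le0.$$

But $W(x_0+)\le0\le W(x_1-)$, including when $x_0=0$ or $x_1=\infty$. This is a contradiction, so $z\ge0$. At a zero of $z$ we would have $z'=0$ and $z''\ge0$, which the strict inequality forbids. ∎

### 4.2 The critical solution

The next argument follows the usual treatment of extremal parameters in nonlinear eigenvalue problems [4].

**Proposition 3.** *The number $\mu_p$ is finite. It is the largest $\mu$ for which*

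$$2u''=u^2-|x|^p+\mu\tag{3}$$

*has a solution in $\mathcal C$. For $\mu=\mu_p$ this solution $u_p$ is unique, $u_p'>0$ on $(0,\infty)$, and $\lambda(u_p)=0$.*

*Proof.* **Bounds.** Fix a smooth positive even function $b$ equal to $|x|^{p/2}$ for $|x|\ge1$. Then $\mathcal N[b]$ is bounded below, so $\mu_p>-\infty$. Also $\mathcal N[b]\le Cb$, so $\mathcal N[b+K]\le-K^2$ for large $K$.

Suppose that $\mathcal N[w]\ge\mu$. Integrate against $\chi=\eta^4$, where $\eta$ is a test function. Using $2w\chi''\le\frac12w^2\chi+2\chi''^2/\chi$, we obtain

$$\tfrac12\int w^2\chi\le2\int\frac{\chi''^2}{\chi}+\int(|x|^p-\mu)\chi.\tag{4}$$

The quotient $\chi''^2/\chi$ is bounded, so $\mu_p<\infty$.

**Subcritical solutions.** Let $\mu_p-1\le\mu<\mu_p$, and choose $w\in\mathcal C$ with $\mathcal N[w]>\mu$. For large $K$ we have $w\le b+K$ and $\mathcal N[b+K]\le\mu$. Monotone iteration between these sub- and supersolutions [12] on $[-L,L]$, followed by $L\to\infty$, gives an even solution of (3) with $w\le u\le b+K$. In particular $u\in\mathcal C$.

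The function $z=u-w\ge0$ satisfies

$$\mathcal N[u]-\mathcal N[w]=2(z''-uz)+z^2.\tag{5}$$

The left side is negative, so $z''<uz$. Hence $z$ has no zero, and $\lambda(u)\ge0$. Differentiating (3) gives $u'''=uu'-\frac p2x^{p-1}$ for $x>0$. By (3), $u''$ and $u'$ grow at most polynomially. Case 1 of Lemma 2 now gives $u'>0$ on $(0,\infty)$.

Fix $K_0\ge0$ with $\mathcal N[b+K_0]\le\mu_p-1$, and let $y=u-b-K_0$. Where $y>0$, we have $2y''\ge u^2-(b+K_0)^2>0$. Thus $y_+$ is convex and bounded, hence constant, and the strict inequality forces $y_+=0$. So $u\le b+K_0$, uniformly in $\mu$.

**The limit.** Let $\mu\uparrow\mu_p$. By (4), the solutions are locally bounded in $L^2$. By (3) and $u'(0)=0$, they are then locally bounded in $C^1$, and a subsequence converges locally in $C^2$. The limit $u$ is even, nondecreasing on $[0,\infty)$, at most $b+K_0$, and solves (3) with $\mu=\mu_p$.

If $u$ were bounded, (3) would give $u''\to-\infty$, which is impossible. So $u\in\mathcal C$. The criterion for $\lambda\ge0$ passes to the limit, and Lemma 2 again gives $u'>0$.

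**Criticality.** Suppose that $\lambda(u)>0$, and put $z=1+K\phi$. For large $K$, we have $-z''+uz=u+K\lambda\phi\ge1$ everywhere. Since $z$ is bounded, small $\varepsilon>0$ gives

$$\mathcal N[u-\varepsilon z]=\mu_p+2\varepsilon(-z''+uz)-\varepsilon^2z^2\ge\mu_p+\varepsilon.$$

This contradicts the definition of $\mu_p$, so $\lambda(u)=0$.

If $w\in\mathcal C$ is another solution at $\mu_p$, integrating (5) against $\phi$ gives $\int(u-w)^2\phi=0$. Finally, the definition of $\mu_p$ excludes solutions in $\mathcal C$ for $\mu>\mu_p$. ∎

### 4.3 A sharp Cramér–Rao inequality

Let $f_p$ be the eigenfunction for $u_p$, normalized to be a pdf. Thus

$$f_p''=u_pf_p.\tag{6}$$

It is the only pdf solving this equation. Indeed, every solution has the form $f_p(c+c'\int_0^xf_p^{-2})$, which changes sign unless $c'=0$. Put

$$J_p=I_2(f_p)=\int u_p^2f_p,\qquad M_p=\int|x|^pf_p.$$

Note also that $\int u_pf_p=\int f_p''=0$.

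**Theorem 4.** *Let $p>0$. Then $J_p=p\mu_p/(4+p)$ and $M_p=4\mu_p/(4+p)$. Every pdf $h$ with a locally absolutely continuous derivative satisfies*

$$I_2(h)\Big(\int|x|^ph\Big)^{4/p}\ge J_pM_p^{4/p},$$

*where $I_2(h)$ is integrated over $\{h>0\}$. Equality holds exactly for the dilates of $f_p$.*

*Proof.* We may assume that both factors are finite. Since $h''=0$ almost everywhere on $\{h=0\}$, the Cauchy–Schwarz inequality shows that $u_ph''$ is integrable.

Let $\chi_L=\chi(\cdot/L)$, where $\chi$ is a test function equal to $1$ near $0$. By (3), $|(\chi_Lu_p)''|\le C(1+|x|^p)$ uniformly in $L\ge1$. Integrating by parts and letting $L\to\infty$ gives $\int u_ph''=\int u_p''h$. Expanding the square and using (3), we find

$$I_2(h)+\int|x|^ph=\mu_p+\int\Big(\frac{h''}{h}-u_p\Big)^2h.\tag{7}$$

Applied to the dilates of $f_p$, this gives $t^{-4}J_p+t^pM_p\ge\mu_p$, with equality at $t=1$. Hence $J_p+M_p=\mu_p$ and $4J_p=pM_p$.

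The claimed inequality is invariant under dilation, so we may suppose that $\int|x|^ph=M_p$. Then (7) gives $I_2(h)\ge J_p$, with equality exactly when $h$ solves (6). ∎

## 5. THE LEAST FAVOURABLE FEATURE PDF

Theorem 4 concerns arbitrary pdfs, whereas the retrieval model allows only laws of differences $X-X'$. We now show that this restriction does not exclude $f_p$. From here on $0<p\le2$, and we write $u=u_p$ and $f=f_p$.

### 5.1 Signs of the derivatives

Let $D=x^{-1}d/dx$, the derivative with respect to $r=x^2/2$. For $x>0$, define

$$U_k=(-1)^{k-1}D^ku\quad(k\ge1),\qquad F_k=(-1)^kD^kf\quad(k\ge0).$$

**Proposition 5.** *All the functions $U_k$ and $F_k$ are positive.*

*Proof.* Since $\Delta_k=2rD^2+(2k+1)D$, we have the classical identity $D\Delta_k=\Delta_{k+1}D$. Apply $D^k$ to (3) and (6). For $k\ge1$, Leibniz's rule gives

$$2(u-\Delta_k)U_k=\sum_{j=1}^{k-1}\binom kjU_jU_{k-j}+(-1)^{k-1}D^kx^p,$$

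$$(u-\Delta_k)F_k=\sum_{j=1}^{k}\binom kjU_jF_{k-j}.$$

Because $x^p=(2r)^{p/2}$ and $p\le2$, the term $(-1)^{k-1}D^kx^p$ is nonnegative. It is positive for $k=1$.

Repeated differentiation of (3) and (6) shows that, for $j\ge1$, the derivatives $u^{(j)}$ and $f^{(j)}$ are $O(x^{2-j})$ at $0$ and of at most polynomial growth at infinity. For $k\ge1$, it follows that $U_k$ and $F_k$ are $O(x^{2-2k})$ at $0$, and that their derivatives are $O(x^{1-2k})$.

Case 2 of Lemma 2 therefore applies. Induction gives $U_k>0$ for all $k$, and a second induction gives $F_k>0$. ∎

We draw three consequences.

**Shape of $u$.** The functions $U_1$ and $U_2$ decrease, and $U_1(0+)=u''(0)>0$. Hence $rU_2\le\int_0^rU_2\,dr\le u''(0)$, so $u''=U_1-x^2U_2$ is bounded. Equation (3) then gives

$$u(x)-|x|^{p/2}\to0\qquad(|x|\to\infty).$$

Also $u'=xU_1\le2(u(x)-u(0))/x$ for $x>0$, so $u'$ is bounded.

The function $u$ is not convex. For $p<2$ this follows from its sublinear growth. For $p=2$, convexity would place $u$ above its asymptote, whereas $\int uf=0$ forces $u(0)<0$.

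**Kernels.** The function $u-u(0)$ is a Bernstein function of $x^2$. For every $a>0$, $\exp(-a(u-u(0)))$ is therefore completely monotone in $x^2$, and so is a mixture of Gaussians [13]. It follows that $\exp(-a\sum_iu(q_i-s_i))$ is a positive definite kernel.

**Tails of $f$.** The function $\psi=-f'/f$ is positive on $(0,\infty)$ and satisfies $\psi'=\psi^2-u$. For large $x$,

$$\sqrt{u(x)}\le\psi(x)\le1+\sqrt{u(x+1)}.\tag{8}$$

Indeed, if the first inequality failed, $\psi$ would later become negative. If the second failed, $\psi$ would blow up before $x+1$. Thus $-\log f(x)\sim\frac4{4+p}|x|^{1+p/4}$.

### 5.2 Realization as a difference

The following auxiliary step supplies the noise needed in Section 6.

**Lemma 6.** *There is a pdf $e_p$ with finite variance for which $V$ has pdf $f_p$.*

*Proof.* We first factor a polynomial. Let $P(w)=\sum_{k=0}^da_kw^k$, with all $a_k>0$ and $P(1)=1$. Write $P(w)=a_0\prod_j(1+y_jw)$, so that $y_j\notin(-\infty,0]$. For $0\le\theta\le1$, using the principal square root, put

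$$\xi_j=\frac{y_j}{1+\sqrt{1+\theta y_j}},\qquad H(z)=\prod_j(1+\xi_jz)=\sum_kc_k(\theta)z^k.$$

The $c_k$ are real, and they are positive at $\theta=0$. We have $2\xi_j+\theta\xi_j^2=y_j$ and $1+\theta\xi_j\ne0$. With a dot for $d/d\theta$, it follows that $2\dot\xi_j=-\xi_j^2/(1+\theta\xi_j)$.

Put $\kappa=\theta H'(\theta)/H(\theta)$. Partial fractions give

$$2\theta\dot H=-zH'+z\,\frac{zH'-\kappa H}{z-\theta},$$

that is,

$$2\theta\dot c_l=-l\,c_l+\sum_{k\ge l}(k-\kappa)c_k\theta^{k-l}.$$

As long as all $c_k$ are positive, the numbers $(k-\kappa)c_k\theta^k$ sum to zero and change sign once, from negative to positive. Their tail sums are thus nonnegative, and $\theta^{l/2}c_l$ is nondecreasing. No coefficient can reach zero, so all $c_k(1)>0$.

Take $\theta=1$ and $\zeta=1/(1-it)$. Since $\zeta+\bar\zeta=2|\zeta|^2$,

$$a_0|H(\zeta)|^2=P\big(1/(1+t^2)\big).$$

Here $\sqrt{a_0}\,H(\zeta)$ is the characteristic function of a mixture of gamma laws and an atom at zero. This mixture has variance $P'(1)$.

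We now approximate $f$. By Proposition 5, $f$ is completely monotone in $x^2$. By Bernstein's theorem [13], its characteristic function is $\hat f(t)=\mathbb E\exp(-Tt^2)$ for some random variable $T>0$. The mean of $T$ is finite because $f$ has finite variance.

Given $T$, let $\Pi_n$ be Poisson with mean $nT$. Choose $d_n$ with $\Pr(\Pi_n>d_n)\le1/n$, and put $P_n(w)=\mathbb Ew^{\min(\Pi_n,d_n)}$. Its coefficients are positive, and

$$P_n\Big(\frac1{1+t^2/n}\Big)=\mathbb E\exp\Big(\frac{-Tt^2}{1+t^2/n}\Big)+O(1/n)\longrightarrow\hat f(t).$$

Center the mixture associated with $P_n$ and divide it by $\sqrt n$. The resulting variables have variance at most $\mathbb ET$, so a subsequence converges in law. The limit has finite variance, and the squared modulus of its characteristic function is $\hat f$. Since $f$ is bounded and continuous and $\hat f\ge0$, the function $\hat f$ is integrable. By Plancherel's theorem, the limit has a pdf. ∎

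## 6. OPTIMIZATION OVER ALL MEASURES

We can now answer the question of Section 1.

**Theorem 7.** *Let $0<p\le2$ and $M>0$. Put $\ell=(M/M_p)^{1/p}$, $\delta^*(v)=u_p(v/\ell)$ and $e^*(x)=e_p(x/\ell)/\ell$. Then $e^*\in\mathcal E_p(M)$, and for every measure $\delta$ and every $e\in\mathcal E_p(M)$,*

$$R(\delta,e^*)\le\frac{\sqrt{J_p}}{\ell^2}\le R(\delta^*,e).$$

*Up to an increasing affine map, $\delta^*$ is the only measure with this guarantee. Every $e\in\mathcal E_p(M)$ on which no measure exceeds $\sqrt{J_p}/\ell^2$ gives the same law of $V$ as $e^*$.*

*Proof.* By scaling, we take $\ell=1$. For $e\in\mathcal E_p(M_p)$, the variable $u(V)$ has finite positive variance. Since $u''$ is bounded and $\mu_p-M_p=J_p$, the right inequality is (2).

For the left inequality, let $\delta$ have finite positive variance under $f$. By symmetry,

$$\frac2{m^2}\mathbb E[\delta(V+m)-\delta(V)]=\int\delta(v)\,\frac{f(v+m)+f(v-m)-2f(v)}{m^2}\,dv.$$

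By (6) and (8), for $|m|\le1$ the fraction is bounded in absolute value by $C\exp(C|v|)f(v)$. The product of this bound with $|\delta|$ is integrable, by Cauchy–Schwarz and the decay of $f$. Dominated convergence gives

$$A(\delta,e^*)=\int\delta\,uf=\mathrm{Cov}(\delta(V),u(V))\le\sqrt{J_p\,\mathrm{Var}\,\delta(V)}.$$

Equality requires $\delta$ to be an increasing affine function of $u$. This proves the left inequality and the uniqueness of $\delta^*$.

Finally, suppose that no measure exceeds $\sqrt{J_p}$ on $e\in\mathcal E_p(M_p)$. Equality then holds throughout (2) for $w=u$, so $\mathbb Eu(V)=0$ and $\mathbb Eu(V)^2=\mathbb Eu''(V)=J_p$. For each even test function $\varphi$, the map $\varepsilon\mapsto R(u+\varepsilon\varphi,e)$ is maximal at $0$. Differentiating gives

$$\mathbb E\varphi''(V)=\mathbb E[u(V)\varphi(V)].$$

For odd $\varphi$ this holds by symmetry. The pdf of $V$ thus solves (6) in the sense of distributions, hence classically, and it equals $f$. ∎

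## 7. TWO CHOICES OF THE MOMENT

### 7.1 Variance

For $p=2$ we have $J_2=\mu_2/3$ and $M_2=2\mu_2/3$. By Theorem 7, the largest speed that can be guaranteed when $\sigma^2$ is known is

$$\tau^*=\tfrac14J_2M_2^2=(\mu_2/3)^3.$$

Applied to a centered pdf, Theorem 4 reads $I_2\cdot\mathrm{Var}^2\ge4\tau^*$.

**Proposition 8.** *We have $0.446<\tau^*<0.468$. More precisely, the measure*

$$\delta_0(v)=1-\Big(1+\frac{v^2}{4\sigma^2}\Big)^{-1/2}\tag{9}$$

*has speed greater than $0.446$ for every pdf $e$ with $\mathbb EV^2=\sigma^2$.*

*Proof.* For the upper bound, let the noise be half the logarithm of a gamma variable of shape $3$. Then $V$ has pdf $h=\frac{15}{16}\mathrm{sech}^6$ and variance $\frac12(\pi^2/6-5/4)$. Since $h''/h=36-42\,\mathrm{sech}^2$, we find

$$I_2(h)=42^2\Big(\frac{16}{21}-\frac{36}{49}\Big)=48.$$

Theorem 4 gives $\tau^*\le3(\pi^2/6-5/4)^2<0.468$.

For the lower bound, scale to $\sigma^2=3/2$. Put $y=(1+x^2/6)^{-1/2}\in(0,1]$ and $w=7.935-8.7y$, which is an increasing affine function of $\delta_0$. Since $y''=(2y^3-3y^5)/6$,

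$$\mathcal N[w]=Q(y)=8.7y^5-5.8y^3-(7.935-8.7y)^2+6y^{-2}-6.$$

To six decimals, $Q$ and $Q'$ take the following values.

| $y$ | $Q$ | $Q'$ |
|---|---|---|
| $0.75$ | $2.296242$ | $0.065727$ |
| $0.95$ | $2.298419$ | $-0.010687$ |

With $z=y-0.75$, the cubic Hermite interpolant at these two points is $B=b_0+b_1z+b_2z^2+b_3z^3$, where

$$b_0>2.296,\qquad 0.065<b_1<0.066,\qquad -0.441<b_2<-0.440,\qquad 0.83<b_3<0.84.$$

On $(0,1]$ we have $Q''''=1044y+720y^{-6}\ge720$. The interpolation remainder therefore gives $Q\ge B+30z^2(z-0.2)^2$.

For $z\ge0$, the inequality $b_2^2<4b_1b_3$ gives $Q\ge b_0$. For $z<0$, we obtain $Q\ge2.296+0.066z+0.75z^2>2.294$. Now (2) gives $R^2\ge2.294-1.5$, so

$$\tau\ge\tfrac9{16}\cdot0.794>0.446.\qquad∎$$

For Gaussian noise, $L_2$ has speed $1/2>\tau^*$. The Gaussian is thus not least favourable. The guarantees compare as follows.

| Measure | Worst-case speed |
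|---|---|
| $L_\beta$, $1<\beta<\infty$ | $0$ |
| $L_1$ | $\pi^4/256=0.3805\ldots$ |
| $\delta_0$ in (9) | more than $0.446$ |
| Minimax measure $\delta^*$ | $(\mu_2/3)^3\in(0.446,\,0.468)$ |

In particular, (9) reaches more than 95% of the best possible guarantee. By (1), $L_1$ needs at least 17% more components than (9) to guarantee the same precision.

### 7.2 Mean absolute difference

For heavy-tailed features, one may prefer to bound only $\mathbb E|V|$. Let $p=1$ and $a=24^{-1/5}$. For $x>0$, the substitution

$$u_1(x)=12a^2\,Y(t),\qquad t=a(\mu_1-x),$$

turns (3) into the first Painlevé equation,

$$Y''=6Y^2+t.$$

The minimax measure is therefore a Painlevé transcendent, reflected at the origin. By Section 5.1, it is quadratic for small differences and behaves like $\sqrt{|v|}$ for large ones.

## 8. CONCLUSIONS

We have determined the minimax similarity measure in the model of [15] when one absolute moment of order $p\le2$ is bounded, together with the least favourable law of the differences. The measure treats small differences as $L_2$ does and large differences as $L_{p/2}$ does, and it defines a positive definite kernel. When the variance is known, formula (9) is a simple substitute with a proved guarantee.

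These results share the limits of the model: independent and identically distributed noise, two close classes, and measures that are sums of a function of the differences. They have not been tested on image databases. The constant $\mu_2$ is characterized exactly, but we have only bounded its numerical value. For $p>2$, the sharp inequality of Theorem 4 holds, but the sign argument of Proposition 5 no longer applies, and we leave the retrieval problem open in that range.
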